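# VARIANCE-REDUCED GRADIENT PROJECTION METHODS FOR THE n-COUPLING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized incremental methods for the $L^2$-Wasserstein barycenter of $n$ centered Gaussian measures with positive definite $d\times d$ covariance matrices (the $n$-coupling problem). Work is measured by the number of matrix geometric means computed in exact arithmetic, and $\kappa$ denotes an averaged condition number of the data. From an explicit starting point, our first method reaches expected relative error $\epsilon$ with $O((n+\sqrt\kappa\log 2\kappa)\log(1/\epsilon))$ geometric means in every dimension. So the number of passes over the data is bounded independently of $\kappa$ and $d$ once $n\ge\sqrt\kappa\log 2\kappa$. After a warm start by $O(\log 2d\kappa)$ expected iterations of this method, an accelerated method lowers the coefficient of $\log(1/\epsilon)$ to $O(n+\sqrt n\,\kappa^{1/4})$.

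## 1. Introduction

Let $\mathbb P$ be the cone of real $d\times d$ positive definite matrices. The $L^2$-Wasserstein distance between the centered Gaussian measures with covariances $X,A\in\mathbb P$ is

$$d_W(X,A)=\big[\operatorname{tr}(X+A)-2\operatorname{tr}(A^{1/2}XA^{1/2})^{1/2}\big]^{1/2}.$$

Given $A_1,\dots,A_n\in\mathbb P$ and positive weights $w_j$ with sum one, the *$n$-coupling problem* is

$$\min_{X\in\mathbb P}\ f(X):=\sum_{j=1}^n w_j\,d_W^2(X,A_j).\tag{1}$$

Its unique solution $X^*$ is the covariance of the Wasserstein barycenter [2, 9]. The gradient of the $j$-th squared distance requires one matrix geometric mean. We call this an *evaluation*, and we call $n$ evaluations a *pass*.

Suppose that $\alpha I\le A_j\le\beta I$ for all $j$, and put $\bar\kappa=\beta/\alpha$. Kum and Yun [16, Theorems 3.1 and 4.2] proved that a gradient projection method attains $f(X)-f(X^*)\le\epsilon$ within $\lceil16\bar\kappa^3d\beta/\epsilon\rceil$ passes. They also gave an accelerated sublinear rate, and suggested incremental methods for large $n$.

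Several linear rates are now available. Bhatia, Jain and Lim [8] proved strong convexity, which gives $O(\bar\kappa^2\log(1/\epsilon))$ passes for gradient projection. Chewi, Maunu, Rigollet and Stromme [10] found a dimension-dependent linear rate for the fixed point iteration of [5]. Altschuler, Chewi, Gerber and Stromme [4] obtained $O(\bar\kappa^{5/2}\log(1/\epsilon))$ passes for Riemannian gradient descent, and Afham [1] lowered the exponent to $3/2$ by clipping eigenvalues. For the related projection onto block diagonal matrices, the contraction factor $1-1/(2\bar\kappa)$ appears in [19]. The stochastic methods applied to (1) in [4, 10, 21] have sublinear guarantees.

The purpose of this paper is to separate the cost of reading the data from the cost of ill conditioning. We use the averaged condition number $\kappa\le\bar\kappa$ defined in (7) below. Our first method reduces the expected error by a factor $\epsilon\le1/2$ with

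$$O\big((n+\sqrt\kappa\log2\kappa)\log(1/\epsilon)\big)\tag{2}$$

evaluations. Our second method uses the first as a warm start, and its expected number of evaluations is

$$O\big((n+\sqrt\kappa\log2\kappa)\log(2d\kappa)+(n+\sqrt n\,\kappa^{1/4})\log(1/\epsilon)\big).\tag{3}$$

No assumption on the $A_j$ is made beyond positive definiteness.

Both methods use the gradient estimator of Johnson and Zhang [14], which corrects a full gradient computed at an older point. The number $\sqrt\kappa$ bounds the condition number of $f$ relative to $-2\operatorname{tr}X^{1/2}$, in the sense of [17]. The difficulty is that the curvature of this function can be very different at the older point, the current point and the solution. In the general theory of Dragomir, Even and Hendrikx [11], such variation enters the rate through a gain function. We avoid it by means of an exact formula which controls the variance when it is weighted by the unknown solution $X^*$. After a suitable congruence, this is the weighting that occurs in the corrected matrix exponentiated gradient method of Steinhardt and Liang [20].

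Section 2 fixes the notation, and Section 3 proves the estimates that replace the Euclidean Lipschitz bound of [16]. Sections 4 and 5 establish (2) and (3). Section 6 compares the complexity bounds, and Section 7 states what remains open.

## 2. The n-coupling problem

Let $\mathbb H$ be the space of real symmetric $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$ and the Löwner order. We work in exact arithmetic and count a spectral decomposition as $O(d^3)$ operations. For $A,X\in\mathbb P$ write

$$f_A(X)=d_W^2(X,A),\qquad F_A(X)=\operatorname{tr}(A^{1/2}XA^{1/2})^{1/2},$$

$$T_A(X)=A\#X^{-1}=A^{1/2}(A^{1/2}XA^{1/2})^{-1/2}A^{1/2}.$$

We use the following facts from [9]. The function $f_A$ is convex, and

$$\nabla f_A(X)=I-T_A(X),\qquad T_A(X)XT_A(X)=A,\qquad \langle T_A(X),X\rangle=F_A(X).\tag{4}$$

Moreover $d_W$ is a metric, and

$$d_W(X,Y)=\min\{\|P-R\|_F: P,R\in\mathbb R^{d\times d},\ PP^T=X,\ RR^T=Y\}.\tag{5}$$

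The scalar formula $x^{-1/2}=\frac1\pi\int_0^\infty(x+t)^{-1}t^{-1/2}dt$ gives

$$T_A(X)=\frac1\pi\int_0^\infty (X+tA^{-1})^{-1}t^{-1/2}\,dt.\tag{6}$$

Hence $T_A(X)$ is increasing in $A$, and it is decreasing and operator convex in $X$.

Set $T_j=T_{A_j}$, $T=\sum_jw_jT_j$, $a_j=\sqrt{\lambda_{\min}(A_j)}$, $b_j=\sqrt{\lambda_{\max}(A_j)}$, and

$$a=\sum_jw_ja_j,\qquad b=\sum_jw_jb_j,\qquad \kappa=b^2/a^2.\tag{7}$$

The numbers $a^2$ and $b^2$ are the $\alpha_*$ and $\beta_*$ of [16]. Note that $\kappa\le\max_jb_j^2/a_j^2\le\bar\kappa$. Monotonicity in $A$ yields

$$a_jX^{-1/2}\le T_j(X)\le b_jX^{-1/2}.\tag{8}$$

Since $T(X^*)=I$, it follows that $a^2I\le X^*\le b^2I$.

To *draw $j$* will always mean to choose the index $j$ with probability $w_jb_j/b$, independently of all earlier draws. Define

$$\Delta_j(X,Y)=\frac b{b_j}\big(T_j(X)-T_j(Y)\big).$$

If $\mathbb E_j$ denotes expectation over one draw, then

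$$\nabla f(X)+\mathbb E_j\Delta_j(X,Y)=\nabla f(Y).\tag{9}$$

## 3. Relative Lipschitz continuity

We measure changes of the gradient by the Bregman divergences

$$D_A(X,Y)=f_A(X)-f_A(Y)-\langle\nabla f_A(Y),X-Y\rangle,\qquad D=\sum_jw_jD_{A_j}.$$

For $Q\in\mathbb P$ let $d_Q(X,Y)=d_W(Q^{1/2}XQ^{1/2},Q^{1/2}YQ^{1/2})$, which is again a metric. By (5), $d_Q^2(X,Y)$ is the minimum of $\operatorname{tr}[Q(P-R)(P-R)^T]$ over $PP^T=X$ and $RR^T=Y$. So it is increasing in $Q$.

**Lemma 3.1.** *Let $A,X,Y\in\mathbb P$, $S=T_A(X)$ and $Q=T_A(Y)$. Then*

$$D_A(X,Y)=\operatorname{tr}\big[X(Q-S)Q^{-1}(Q-S)\big]=d_Q^2(X,Y).$$

*Proof.* By (4),

$$D_A(X,Y)=\operatorname{tr}QX+\operatorname{tr}QY-2F_A(X).\tag{10}$$

Also $\operatorname{tr}XS=F_A(X)$ and $\operatorname{tr}XSQ^{-1}S=\operatorname{tr}AQ^{-1}=\operatorname{tr}QY$. Expanding the middle expression therefore gives (10).

The product $(Q^{1/2}XQ^{1/2})(Q^{1/2}YQ^{1/2})$ is similar to $XQYQ=XA$. So the square roots of its eigenvalues add up to $F_A(X)$, and $d_Q^2(X,Y)$ also equals (10). □

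The next theorem takes the place of a Lipschitz constant and a strong convexity constant. Its second part is proved with a resolvent formula for the Hessian, in the manner of [8].

**Theorem 3.2.** *Let $X,Y,C\in\mathbb P$ and $c>0$.*

(i) *If $Y\ge cC$, then*

$$\mathbb E_j\operatorname{tr}\big[X\,\Delta_j(X,Y)\,C^{1/2}\Delta_j(X,Y)\big]\le b\,c^{-1/2}D(X,Y).$$

(ii) *If $X\le cC$, then $\nabla^2f(X)\ge a\,c^{-3/2}\nabla^2f_I(C)$ as quadratic forms on $\mathbb H$. Moreover $D\ge aD_I$ on $\mathbb P\times\mathbb P$.*

*Proof.* (i) Operator monotonicity of the square root and (8) give

$$C^{1/2}\le c^{-1/2}Y^{1/2}\le c^{-1/2}b_jT_j(Y)^{-1}.$$

By Lemma 3.1, the trace is at most $c^{-1/2}(b^2/b_j)D_{A_j}(X,Y)$. Multiply by $w_jb_j/b$ and sum over $j$.

(ii) Differentiating (6), we obtain

$$\nabla^2f_A(X)[H,H]=\frac1\pi\int_0^\infty\operatorname{tr}(R_tHR_tH)\,t^{-1/2}dt,\qquad R_t=(X+tA^{-1})^{-1}.\tag{11}$$

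If $0\le R\le R'$, then $\operatorname{tr}RHRH\le\operatorname{tr}R'HRH\le\operatorname{tr}R'HR'H$. Thus (11) is increasing in $A$ and decreasing in $X$, and

$$\nabla^2f_{A_j}(X)\ge\nabla^2f_{a_j^2I}(cC)=a_jc^{-3/2}\nabla^2f_I(C).$$

Summing with weights $w_j$ proves the first claim. The case $C=X$, $c=1$ shows that $f-af_I$ is convex, which is the second claim. □

We shall follow two measures of error,

$$e(X)=f(X)-f(X^*)=D(X,X^*),\qquad r(X)=D(X^*,X).$$

If $B,Z\in\mathbb P$, $0\le\theta\le1$ and $Y=(1-\theta)B+\theta Z$, then expanding the definitions gives

$$e(Y)+\theta r(Y)+(1-\theta)D(B,Y)=(1-\theta)e(B)+\theta\langle\nabla f(Y),Z-X^*\rangle.\tag{12}$$

Let $[X]^+$ be the Frobenius projection of $X$ onto $\{Y:Y\ge a^2I\}$. It replaces each eigenvalue $x$ by $\max(x,a^2)$.

**Lemma 3.3.** *Let $0\le\lambda\le1$.*

(i) *The function $e+\lambda r$ is convex on $\mathbb P$.*

(ii) *For $X\in\mathbb P$ and $X'=[X]^+$, we have $e(X')+\frac\lambda2r(X')\le e(X)+\lambda r(X)$.*

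(iii) *We have $r(b^2I)\le e(b^2I)$ and $e(b^2I)+r(b^2I)\le db^2$.*

*Proof.* (i) By (4),

$$e(X)+r(X)=\langle\nabla f(X),X-X^*\rangle=\operatorname{tr}(X-X^*)-\sum_jw_jF_{A_j}(X)+\langle T(X),X^*\rangle.$$

This is convex, because each $F_{A_j}$ is concave and $T$ is operator convex. Now write $e+\lambda r=(1-\lambda)e+\lambda(e+r)$.

(ii) The matrix $P=X'-X$ is positive semidefinite, and $X'P=a^2P$. By (8),

$$\langle\nabla f(X'),P\rangle\le\langle I-a(X')^{-1/2},P\rangle=0.$$

Therefore $D(X,X')\le e(X)-e(X')$.

Put $Q=T_j(X)$ and $Q'=T_j(X')$. Since $Q'\le Q$, the triangle inequality gives

$$d_{Q'}(X^*,X')\le d_Q(X^*,X)+d_{Q'}(X,X').$$

Squaring, averaging over $j$ with weights $w_j$ and using Lemma 3.1, we get $r(X')\le2r(X)+2D(X,X')$. The two estimates together prove (ii).

(iii) Since $T_j(b^2I)\le T_j(X^*)$, the first claim follows from Lemma 3.1 and the monotonicity of $d_Q$ in $Q$. For the second,

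$$e(b^2I)+r(b^2I)=\langle I-T(b^2I),\,b^2I-X^*\rangle\le\operatorname{tr}(b^2I-X^*)\le db^2.\qquad\square$$

Finally, we compare $d_W$ with the relative entropy

$$K(U,V)=\operatorname{tr}(U\log U-U\log V-U+V).$$

The following is an unnormalized form of an inequality of Flammia and O'Donnell [12]. We include its proof.

**Lemma 3.4.** *Let $U,V\in\mathbb P$. Then $K(U,V)\ge0$. If $\gamma\ge1$ and $\lambda_{\max}(U)\le\gamma\lambda_{\min}(V)$, then*

$$K(U,V)\le2(2+\log\gamma)\,d_W^2(U,V).$$

*Proof.* For $\sigma>0$ we claim that

$$0\le2\sigma^2\log\sigma-\sigma^2+1\le\big(2+2\max(\log\sigma,0)\big)(\sigma-1)^2.\tag{13}$$

The left inequality is $x\log x\ge x-1$ with $x=\sigma^2$. Let $\varphi(\sigma)$ be the right side minus the middle term, so that $\varphi(1)=0$. For $\sigma\le1$ we have $\varphi'(\sigma)=4(\sigma-1-\sigma\log\sigma)\le0$. For $\sigma\ge1$ we have

$$\varphi(\sigma)=(\sigma-1)(3\sigma-1)-2(2\sigma-1)\log\sigma,$$

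so $\varphi'(1)=0$ and $\varphi''(\sigma)=6-4/\sigma-2/\sigma^2\ge0$. This proves (13).

Take orthonormal eigenbases $(x_k)$ of $U$ and $(y_l)$ of $V$, with eigenvalues $u_k$ and $v_l$. The matrix $c_{kl}=(x_k^Ty_l)^2$ is doubly stochastic, so

$$K(U,V)=\sum_{k,l}c_{kl}\Big(u_k\log\frac{u_k}{v_l}-u_k+v_l\Big),\qquad\|U^{1/2}-V^{1/2}\|_F^2=\sum_{k,l}c_{kl}(\sqrt{u_k}-\sqrt{v_l})^2.$$

Applying (13) with $\sigma^2=u_k/v_l$ gives

$$0\le K(U,V)\le(2+\log\gamma)\|U^{1/2}-V^{1/2}\|_F^2.$$

The Araki–Yamagami inequality [6] states that $\|(PP^T)^{1/2}-(RR^T)^{1/2}\|_F\le\sqrt2\|P-R\|_F$ for square matrices $P,R$. Together with (5), it finishes the proof. □

## 4. An incremental gradient projection method

We now describe the incremental gradient projection method (IGPM). Its parameter $q$ is the desired contraction factor.

---

**Algorithm 1** IGPM

Fix $q\in(0,1)$. Put $X^{(0)}=b^2I$, $\eta=q/(10b)$ and

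$$m=\big\lceil100\,q^{-2}\sqrt\kappa\,(2+\log\kappa)\big\rceil.$$

For $k=0,1,\dots$, do the following.

**Step 1.** Set $B=X^{(k)}$, $M=\eta B^{1/4}\nabla f(B)B^{1/4}$ and $\Theta_0=\frac12\log B$.

**Step 2.** For $i=0,\dots,m-1$, set

$$Z_i=B^{1/4}\exp(\Theta_i-M)B^{1/4},\qquad Y_i=qB+(1-q)Z_i,$$

then draw $j$ and set

$$N_i=\eta B^{1/4}\Delta_j(B,Y_i)B^{1/4},\qquad\Theta_{i+1}=\Theta_i-M-N_i-N_i^2.$$

**Step 3.** Set $X^{(k+1)}=\big[\frac1m\sum_{i=0}^{m-1}Y_i\big]^+$.

---

One iteration uses $n+2m$ evaluations and $O((n+m)d^3)$ operations. Apart from the data, only a bounded number of $d\times d$ matrices is stored. All $Z_i$ and $Y_i$ are positive definite. Each iterate takes finitely many values, so the expectations below are finite.

The correction $N_i^2$ and the next lemma follow Steinhardt and Liang [20]. We prove the form that we need, which has no trace normalization and only a one-sided bound on $N_i$.

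**Lemma 4.1.** *Let $\Theta_0,M,N_0,\dots,N_{m-1}\in\mathbb H$ with $N_i\le\frac12I$. Put $\Theta_{i+1}=\Theta_i-M-N_i-N_i^2$ and $W_i=\exp(\Theta_i-M)$. Then for every $U\in\mathbb P$,*

$$\sum_{i=0}^{m-1}\langle M+N_i,W_i-U\rangle\le K(U,\exp\Theta_0)+\sum_{i=0}^{m-1}\operatorname{tr}UN_i^2.$$

*Proof.* The function $\log(1-x)+x+x^2$ vanishes at $0$ and has derivative $x(1-2x)/(1-x)$. Hence $\exp(-x-x^2)\le1-x$ for all $x\le\frac12$. The Golden–Thompson inequality [7, Section IX.3] states that $\operatorname{tr}\exp(G+H)\le\operatorname{tr}(\exp G\exp H)$ for $G,H\in\mathbb H$. It gives

$$\operatorname{tr}\exp\Theta_{i+1}\le\operatorname{tr}\big[W_i\exp(-N_i-N_i^2)\big]\le\operatorname{tr}W_i-\langle N_i,W_i\rangle.$$

The inequality $K(W_i,\exp\Theta_i)\ge0$ reads $\operatorname{tr}\exp\Theta_i\ge\operatorname{tr}W_i+\langle M,W_i\rangle$. Therefore

$$\begin{aligned}K(U,\exp\Theta_i)-K(U,\exp\Theta_{i+1})&=\langle U,\Theta_{i+1}-\Theta_i\rangle+\operatorname{tr}\exp\Theta_i-\operatorname{tr}\exp\Theta_{i+1}\\&\ge\langle M+N_i,W_i-U\rangle-\operatorname{tr}UN_i^2.\end{aligned}$$

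Sum over $i$ and use $K(U,\exp\Theta_m)\ge0$. □

**Theorem 4.2.** *Let $A_1,\dots,A_n\in\mathbb P$, let $\{X^{(k)}\}$ be generated by IGPM, and put $\Phi=e+\frac25(1-q)r$. Then*

$$\mathbb E\big[\Phi(X^{(k+1)})\mid X^{(0)},\dots,X^{(k)}\big]\le q\,\Phi(X^{(k)}).\tag{14}$$

*Consequently, for all $k\ge0$,*

$$\mathbb Ef(X^{(k)})-f(X^*)\le q^k\min\Big\{\tfrac75\big(f(X^{(0)})-f(X^*)\big),\ db^2\Big\}.$$

*Proof.* We condition on all draws that determine $B=X^{(k)}$. Note that $B\ge a^2I$. By (8) and $T_j(Y_i)\ge0$,

$$N_i\le\eta\frac b{b_j}B^{1/4}T_j(B)B^{1/4}\le\eta bI\le\tfrac1{10}I.$$

So Lemma 4.1 applies, and we take $U=B^{-1/4}X^*B^{-1/4}$. Then

$$\langle M+N_i,W_i-U\rangle=\eta\,\langle\nabla f(B)+\Delta_j(B,Y_i),\,Z_i-X^*\rangle.$$

The matrices $Z_i$ and $Y_i$ are fixed before the draw at inner step $i$. Hence (9) gives

$$\frac1m\sum_i\mathbb E\langle\nabla f(Y_i),Z_i-X^*\rangle\le\frac{K(U,B^{1/2})}{m\eta}+\frac1{m\eta}\sum_i\mathbb E\operatorname{tr}UN_i^2.\tag{15}$$

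We first bound the entropy term. We have $\lambda_{\max}(U)\le b^2/a\le\kappa\lambda_{\min}(B^{1/2})$. Since $T_I(B)=B^{-1/2}$, Lemma 3.1 and Theorem 3.2(ii) show that

$$d_W^2(U,B^{1/2})=D_I(X^*,B)\le r(B)/a.$$

Lemma 3.4 and the choice of $m$ now give

$$\frac{K(U,B^{1/2})}{m\eta}\le\frac{20\sqrt\kappa\,(2+\log\kappa)}{qm}\,r(B)\le\frac q5\,r(B).\tag{16}$$

Next we bound the variance term. The quadratic form $\mathcal Q(G)=\operatorname{tr}(X^*GB^{1/2}G)$ is nonnegative on $\mathbb H$, and $\operatorname{tr}UN_i^2=\eta^2\mathcal Q(\Delta_j(B,Y_i))$. Write

$$\Delta_j(B,Y_i)=\Delta_j(X^*,Y_i)-\Delta_j(X^*,B).$$

We use $\mathcal Q(G-H)\le2\mathcal Q(G)+2\mathcal Q(H)$ and apply Theorem 3.2(i) to both terms with $C=B$. Since $Y_i\ge qB$,

$$\frac1\eta\,\mathbb E_j\operatorname{tr}UN_i^2\le2\eta b\big(q^{-1/2}r(Y_i)+r(B)\big)\le\frac15r(Y_i)+\frac q5r(B).\tag{17}$$

Substituting (16) and (17) in (15) yields

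$$\frac1m\sum_i\mathbb E\langle\nabla f(Y_i),Z_i-X^*\rangle\le\frac{2q}5r(B)+\frac1{5m}\sum_i\mathbb E\,r(Y_i).$$

Combine this with (12) for $\theta=1-q$, and discard $D(B,Y_i)\ge0$. With $\lambda=\frac45(1-q)$ we obtain

$$\frac1m\sum_i\mathbb E\big[e(Y_i)+\lambda r(Y_i)\big]\le q\Big(e(B)+\frac\lambda2r(B)\Big)=q\,\Phi(B).$$

By Lemma 3.3(i) and (ii), the left side is at least $\mathbb E\Phi(X^{(k+1)})$. This proves (14).

Finally, $e\le\Phi$, and Lemma 3.3(iii) gives $\Phi(X^{(0)})\le\min\{\frac75e(X^{(0)}),db^2\}$. □

We say that a random matrix $X$ has *expected relative error* $\epsilon$ if $\mathbb E\,e(X)\le\epsilon\,e(b^2I)$.

**Corollary 4.3.** *Let $A_1,\dots,A_n\in\mathbb P$ and $0<\epsilon\le\frac12$.*

(i) *With $q=\frac12$, IGPM reaches expected relative error $\epsilon$ after at most*

$$\big(n+2\lceil400\sqrt\kappa\,(2+\log\kappa)\rceil\big)\Big\lceil\log_2\frac7{5\epsilon}\Big\rceil$$

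*evaluations.*

(ii) *If $n>100\sqrt\kappa\,(2+\log\kappa)$, then Theorem 4.2 holds with*

$$q=10\sqrt{\frac{\sqrt\kappa\,(2+\log\kappa)}n}$$

*at a cost of three passes per iteration.*

*Proof.* Both parts follow from Theorem 4.2. In (ii) we have $m=n$. □

Thus, for fixed $\kappa$, the contraction factor per three passes tends to zero as $n$ grows. For Euclidean finite sums this effect was pointed out in [13].

The bounds also control the distance to the solution. Lemma 3.1 and $T_j(X^*)\ge(a_j/b)I$ give the variance inequality $d_W^2(X,X^*)\le\sqrt\kappa\,e(X)$; compare [4, 10].

## 5. An accelerated incremental gradient projection method

Near $X^*$ a single Euclidean norm describes the curvature, and this permits acceleration. We first give a computable test for being near $X^*$.

For $C\in\mathbb P$ let $\langle\cdot,\cdot\rangle_C$ be the inner product $\nabla^2f_I(C)$ on $\mathbb H$. In an eigenbasis of $C$, with eigenvalues $c_k$, formula (11) gives

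$$\|H\|_C^2=\sum_{k,l}\frac{H_{kl}^2}{\sqrt{c_kc_l}\,(\sqrt{c_k}+\sqrt{c_l})}.\tag{18}$$

So the operator $\mathcal P_CG=CGC^{1/2}+C^{1/2}GC$ satisfies

$$\langle\mathcal P_CG,H\rangle_C=\langle G,H\rangle,\qquad\|\mathcal P_CG\|_C^2=2\operatorname{tr}(CGC^{1/2}G).\tag{19}$$

Put $\rho=\sqrt{a/8}$ and $\mathcal E_C=\{X\in\mathbb H:\|X-C\|_C\le\rho\}$. The projection onto $\mathcal E_C$ in the norm $\|\cdot\|_C$ is

$$\Pi_C(X)=C+\frac{\rho}{\max(\rho,\|X-C\|_C)}(X-C).$$

**Lemma 5.1.** *Let $C\ge a^2I$.*

(i) *If $X\in\mathcal E_C$, then $\frac12C\le X\le\frac32C$ and $\nabla^2f(X)[H,H]\ge\frac a2\|H\|_C^2$ for all $H\in\mathbb H$.*

(ii) *We have $X^*\in\mathcal E_C$ whenever*

$$\|\mathcal P_C\nabla f(C)\|_C^2<a^3/32.\tag{20}$$

(iii) *If $e(C)+\frac15r(C)<a^3/(480b)$, then (20) holds.*

*Proof.* (i) Since $c_k\ge a^2$, (18) gives $\|H\|_C^2\ge\frac a2\|C^{-1/2}HC^{-1/2}\|_F^2$. Hence $\|C^{-1/2}(X-C)C^{-1/2}\|_F\le\frac12$, which implies the order bounds. The Hessian bound follows from Theorem 3.2(ii), as $(3/2)^{3/2}<2$.

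(ii) Suppose that $X^*\notin\mathcal E_C$. Let $X$ be the point of the segment from $C$ to $X^*$ with $\|X-C\|_C=\rho$. The convex function $f$ is nonincreasing along this segment, so $\langle\nabla f(X),X-C\rangle\le0$. On the other hand, (i) and (19) give

$$\langle\nabla f(X),X-C\rangle\ge-\rho\|\mathcal P_C\nabla f(C)\|_C+\frac a2\rho^2.$$

The right side is positive by (20), because $(a\rho/2)^2=a^3/32$. This is a contradiction.

(iii) Part (i) with center $X^*$ shows that $e\ge a\rho^2/4=a^2/32$ on the boundary of $\mathcal E_{X^*}$. By convexity the same bound holds on $\mathbb P\setminus\mathcal E_{X^*}$. Since $e(C)<a^2/32$, we have $C\in\mathcal E_{X^*}$, and so $C\le\frac32X^*$.

By (9), $G:=\nabla f(C)=\mathbb E_j\Delta_j(X^*,C)$. Now (19), Jensen's inequality and Theorem 3.2(i) give

$$\|\mathcal P_CG\|_C^2\le3\operatorname{tr}(X^*GC^{1/2}G)\le3b\,r(C)<a^3/32.\qquad\square$$

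The accelerated method (AIGPM) adapts known ideas from Euclidean optimization to this norm. It couples the query point to the point of the last full gradient as in [3, 22], and it uses the optimistic projection steps of [18]; see also [15].

---

**Algorithm 2** AIGPM

Run IGPM with $q=\frac12$ up to the first index $\tau$ at which $C=X^{(\tau)}$ satisfies (20). Put $\bar X^{(0)}=C$ and $s=1+\lceil10\kappa^{1/4}/\sqrt n\,\rceil$. For $k=0,1,\dots$, do the following.

**Step 1.** Set $B_0=V=\bar X^{(k)}$.

**Step 2.** For $t=0,\dots,s-1$, set $\theta_t=2/(t+4)$, $\eta_t=1/(6b\theta_t)$ and $G=\nabla f(B_t)$, and perform (a) and (b).

(a) For $i=1,\dots,n$, set

$$Z=\Pi_C(V-\eta_t\mathcal P_CG),\qquad Y_i=(1-\theta_t)B_t+\theta_tZ,$$

then draw $j$ and replace $V$ by

$$V^+=\Pi_C\big(V-\eta_t\mathcal P_C(G+\Delta_j(B_t,Y_i))\big).$$

(b) Set $B_{t+1}=\frac1n\sum_{i=1}^nY_i$.

**Step 3.** Set $\bar X^{(k+1)}=B_s$.

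---

As in IGPM, the total arithmetic cost is $O(d^3)$ per evaluation.

**Theorem 5.2.** *Let $A_1,\dots,A_n\in\mathbb P$. The warm start of AIGPM ends almost surely, and*

$$\mathbb E\,\tau\le12+\log_2(d\kappa^{3/2}).$$

*Each later iteration uses at most $6n+30\sqrt n\,\kappa^{1/4}$ evaluations, and*

$$\mathbb Ef(\bar X^{(k)})-f(X^*)\le\tfrac65\,2^{-k}\big(f(b^2I)-f(X^*)\big).$$

*In particular, for $0<\epsilon\le\frac12$, AIGPM reaches expected relative error $\epsilon$ with the expected number of evaluations given in (3).*

*Proof.* We begin with the warm start, for which $\Phi=e+\frac15r$. Lemma 5.1(iii), Markov's inequality and (14) give

$$\Pr(\tau>k)\le\frac{480b}{a^3}\,2^{-k}db^2=480\,d\kappa^{3/2}\,2^{-k}.$$

Hence

$$\mathbb E\tau=\sum_{k\ge0}\Pr(\tau>k)\le\lceil\log_2(480d\kappa^{3/2})\rceil+2\le12+\log_2(d\kappa^{3/2}).$$

By (14), $\Phi(X^{(k)})$ is a nonnegative supermartingale. Optional stopping and Lemma 3.3(iii) therefore give

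$$\mathbb E\,e(C)\le\Phi(b^2I)\le\tfrac65\,e(b^2I).\tag{21}$$

Now condition on $C$ and $B_0=\bar X^{(k)}$. Lemma 5.1(ii) shows that $X^*\in\mathcal E_C$. All the points $V,Z,Y_i,B_t$ lie in $\mathcal E_C$ by convexity.

Consider one inner step. We omit the subscripts $t$ and $i$, and write $\Delta=\Delta_j(B,Y)$. The optimality conditions for the two projections, and Young's inequality, give

$$\begin{aligned}2\eta\langle G+\Delta,V^+-X^*\rangle&\le\|V-X^*\|_C^2-\|V^+-X^*\|_C^2-\|V^+-V\|_C^2,\\2\eta\langle G,Z-V^+\rangle&\le\|V^+-V\|_C^2-\|Z-V^+\|_C^2,\\2\eta\langle\Delta,Z-V^+\rangle&\le\eta^2\|\mathcal P_C\Delta\|_C^2+\|Z-V^+\|_C^2.\end{aligned}$$

Their sum is

$$2\eta\langle G+\Delta,Z-X^*\rangle\le\|V-X^*\|_C^2-\|V^+-X^*\|_C^2+\eta^2\|\mathcal P_C\Delta\|_C^2.\tag{22}$$

Since $C\le2B$ and $Y\ge\frac12C$, formula (19) and Theorem 3.2(i) yield

$$\mathbb E_j\|\mathcal P_C\Delta\|_C^2\le4\,\mathbb E_j\operatorname{tr}(B\Delta C^{1/2}\Delta)\le4\sqrt2\,b\,D(B,Y)\le6b\,D(B,Y).$$

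Multiply (22) by $\theta/(2\eta)=3b\theta^2$ and use (9). We obtain

$$\theta\langle\nabla f(Y),Z-X^*\rangle\le3b\theta^2\big(\|V-X^*\|_C^2-\mathbb E_j\|V^+-X^*\|_C^2\big)+\tfrac12D(B,Y).$$

Since $1-\theta\ge\frac12$, the last term is absorbed by the left side of (12). Thus

$$e(Y)\le(1-\theta)e(B)+3b\theta^2\big(\|V-X^*\|_C^2-\mathbb E_j\|V^+-X^*\|_C^2\big).$$

Let $v_t$ be the expectation of $\|V-X^*\|_C^2$ after $t$ rounds of Step 2. Averaging over the $n$ inner steps and using the convexity of $e$, we get

$$\frac1{\theta_t^2}\,\mathbb E\,e(B_{t+1})\le\frac{1-\theta_t}{\theta_t^2}\,\mathbb E\,e(B_t)+\frac{3b}n(v_t-v_{t+1}).$$

Here $(1-\theta_t)/\theta_t^2=(t+2)(t+4)/4$. This equals $2$ for $t=0$ and is at most $1/\theta_{t-1}^2$ for $t\ge1$. Lemma 5.1(i) gives $v_0\le4e(B_0)/a$. Summing over $t$, we find

$$\mathbb E\,e(B_s)\le\frac{8+48\sqrt\kappa/n}{(s+3)^2}\,e(B_0)\le\frac12\,e(B_0),$$

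because $(s+3)^2\ge16+100\sqrt\kappa/n$. Induction on $k$ and (21) prove the error bound.

One iteration uses $3ns\le6n+30\sqrt n\,\kappa^{1/4}$ evaluations. The warm start uses $\tau(n+2m)+n$ evaluations, where $m=\lceil400\sqrt\kappa(2+\log\kappa)\rceil$. Adding these gives (3). □

## 6. Comparison of complexity bounds

For absolute error $\epsilon$, the bound of [16, Theorem 4.2] is $\lceil32Ldb^4/\epsilon\rceil$ iterations, where $L$ is a Euclidean Lipschitz constant of $\nabla f$. By Theorem 4.2 above, IGPM with $q=\frac12$ attains any expected error $\epsilon<db^2$ in $\lceil\log_2(db^2/\epsilon)\rceil$ iterations.

Table 1 compares the dimension-free linear rates for (1) known to us. Its fourth row is what the general accelerated finite-sum bound of [3] gives for the Euclidean condition number $\bar\kappa^2$ of [8].

**Table 1.** Order of the number of evaluations per halving of the error bound. The last three rows concern the expected error.

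| Method | Evaluations |
|---|---|
| Riemannian gradient descent [4] | $n\bar\kappa^{5/2}$ |
| Gradient projection [8] | $n\bar\kappa^{2}$ |
| Projected Riemannian gradient descent [1] | $n\bar\kappa^{3/2}$ |
| Euclidean accelerated variance reduction | $n+\sqrt n\,\bar\kappa$ |
| IGPM (Theorem 4.2) | $n+\sqrt\kappa\log2\kappa$ |
| AIGPM after its warm start (Theorem 5.2) | $n+\sqrt n\,\kappa^{1/4}$ |

The bound in [1] also holds with $\kappa'=\lambda_{\max}(\sum_jw_jA_j)/a^2$ in place of $\bar\kappa$, and $\kappa'$ can be smaller than $\kappa$. This does not change the comparison. Indeed,

$$b^2\le\sum_jw_j\lambda_{\max}(A_j)\le n\,\lambda_{\max}\Big(\sum_jw_jA_j\Big),$$

so $\kappa\le n\kappa'$. The entry for IGPM is therefore at most $n+\sqrt{n\kappa'}\log(2n\kappa')$, against $n(\kappa')^{3/2}$ in [1].

## 7. Concluding remarks and future work

We have shown that, for positive definite data, ill conditioning in the $n$-coupling problem need not be paid for once per matrix. It contributes an additive $O(\sqrt\kappa\log2\kappa)$ evaluations per halving of the expected error bound from the start, and $O(\sqrt n\,\kappa^{1/4})$ once the test (20) is passed.

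The accelerated rate is proved only after the warm start. When $n<\sqrt\kappa$, the bound (3) therefore improves on (2) only if $\log(1/\epsilon)$ is large compared with $\log(2d\kappa)$. We do not know whether the first term of (3) can be removed. The obstacle in our argument is the condition $N_i\le\frac12I$ of Lemma 4.1, which accelerated stepsizes can violate far from $X^*$. We prove no lower bounds. The constants have not been optimized, and the practical behavior of the two methods remains to be tested.

## References

[1] A. Afham, *Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: dimension-independent linear convergence at unit step size*, Preprint arXiv:2609.03762, 2026.

[2] M. Agueh and G. Carlier, *Barycenters in the Wasserstein space*, SIAM J. Math. Anal. **43** (2011), 904–924.

[3] Z. Allen-Zhu, *Katyusha: the first direct acceleration of stochastic gradient methods*, J. Mach. Learn. Res. **18** (2018), no. 221, 1–51.

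[4] J. M. Altschuler, S. Chewi, P. Gerber, and A. J. Stromme, *Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent*, Adv. Neural Inf. Process. Syst. **34** (2021); corrected version, arXiv:2106.08502.

[5] P. C. Álvarez-Esteban, E. del Barrio, J. A. Cuesta-Albertos, and C. Matrán, *A fixed-point approach to barycenters in Wasserstein space*, J. Math. Anal. Appl. **441** (2016), 744–762.

[6] H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Comm. Math. Phys. **81** (1981), 89–96.

[7] R. Bhatia, *Matrix Analysis*, Graduate Texts in Mathematics, **169**, Springer, New York, 1997.

[8] R. Bhatia, T. Jain, and Y. Lim, *Strong convexity of sandwiched entropies and related optimization problems*, Rev. Math. Phys. **30** (2018), 1850014.

[9] R. Bhatia, T. Jain, and Y. Lim, *On the Bures–Wasserstein distance between positive definite matrices*, Expo. Math. **37** (2019), 165–191.

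[10] S. Chewi, T. Maunu, P. Rigollet, and A. J. Stromme, *Gradient descent algorithms for Bures–Wasserstein barycenters*, Proc. Conference on Learning Theory, 2020.

[11] R.-A. Dragomir, M. Even, and H. Hendrikx, *Fast stochastic Bregman gradient methods: sharp analysis and variance reduction*, Proc. International Conference on Machine Learning, 2021.

[12] S. T. Flammia and R. O'Donnell, *Quantum chi-squared tomography and mutual information testing*, Quantum **8** (2024), 1381.

[13] R. Hannah, Y. Liu, D. O'Connor, and W. Yin, *Breaking the span assumption yields fast finite-sum minimization*, Adv. Neural Inf. Process. Syst. **31** (2018).

[14] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Adv. Neural Inf. Process. Syst. **26** (2013).

[15] P. Joulani, A. Raj, A. György, and C. Szepesvári, *A simpler approach to accelerated optimization: iterative averaging meets optimism*, Proc. International Conference on Machine Learning, 2020.

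[16] S. Kum and S. Yun, *Gradient projection methods for the n-coupling problem*, J. Korean Math. Soc. **56** (2019), 1001–1016.

[17] H. Lu, R. M. Freund, and Yu. Nesterov, *Relatively smooth convex optimization by first-order methods, and applications*, SIAM J. Optim. **28** (2018), 333–354.

[18] A. Rakhlin and K. Sridharan, *Online learning with predictable sequences*, Proc. Conference on Learning Theory, 2013.

[19] M. Rayn, A. Lee, W. Cheng, and J. Wong, *Conditional independence repair by linearized optimal transport*, Preprint arXiv:2612.34120, 2026.

[20] J. Steinhardt and P. Liang, *Adaptivity and optimism: an improved exponentiated gradient algorithm*, Proc. Mach. Learn. Res. **32** (2014), 1593–1601.

[21] M. Weber and S. Sra, *Projection-free nonconvex stochastic optimization on Riemannian manifolds*, Preprint arXiv:1910.04194, 2019.

[22] K. Zhou, F. Shang, and J. Cheng, *A simple stochastic variance reduced algorithm with fast convergence rates*, Proc. International Conference on Machine Learning, 2018.
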